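# Hazard-ratio offsets under unobserved time-varying confounding: identification, a sharp threshold and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical calculators estimate the conditional average treatment effect (CATE) by inserting a hazard ratio from a randomized trial, as an offset, into a survival model fitted to observational data. The usual fit is inconsistent under unobserved confounding. We show that the offset assumption and the trial's marginal survival curves can nevertheless identify the CATE, without an instrument or a proxy, if treatment preserves the ranking of patients by prognosis. Patients may start and stop treatment according to their unobserved prognosis, the covariates are arbitrary, and the hazard ratio may be an unknown function of time. The answer depends on an identified number $\kappa$, computed from the ratio of untreated to treated patients among the earliest events. Over hazards of smoothness $\alpha\ge1$, the CATE is identified if and only if $\kappa<1+\alpha$. Smooth hazards are therefore identified at any strength of confounding. For discrete covariates, a marginally constrained estimator attains the minimax rate $n^{-\min\{1/2,\,(1+\alpha-\kappa)/(1+2\alpha)\}}$, up to a logarithmic factor at $\kappa=1/2$.

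## 1 Introduction

Calculators of treatment benefit combine two sources of evidence. A registry supplies the risk for each type of patient. A randomized controlled trial (RCT) supplies a relative treatment effect, which enters the model as a fixed *offset*. The difference between the two predicted risks is then read as a conditional average treatment effect (CATE). This construction is used in breast cancer [2] and in cardiovascular prevention [3, 4]. In these applications the outcome is a time to an event, the offset is a hazard ratio, and treatment may change during follow-up.

Van Amsterdam and Ranganath [1] asked whether an offset protects against unobserved confounding. For binary outcomes they found two obstacles. The maximum-likelihood offset estimator is inconsistent under confounding, and trials report a marginal effect where the model needs a conditional one. Their marginal constraint removes the second obstacle under ignorability. They studied its behavior under confounding numerically, and left time-to-event outcomes and time-varying confounding open.

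We show that for time-to-event outcomes both obstacles can be removed, and we determine exactly when. In place of ignorability we assume that treatment preserves the ranking of patients by prognosis. This is the assumption of instrumental-variable survival analysis [5, 6, 7], but we use no instrument. Treatment decisions may depend directly on the unobserved rank, at baseline and throughout follow-up.

The method keeps the marginal constraint and replaces the likelihood by an equation for the distribution of the model's residuals. We prove a global stability inequality for this system. It gives identification for arbitrary covariates, and convergence rates for discrete covariates that account for sampling error in both studies. We then construct confounded models that imitate unconfounded ones. These show that the identification threshold and the rate exponents cannot be improved.

The difficulty of the problem is governed by who has the earliest events. If at least half of these patients were on a protective treatment, in every covariate stratum, the CATE can be estimated at the parametric rate. Giving treatment preferentially to the frailest patients therefore makes the problem easier. A separate result covers treatments that only a minority ever start.

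## 2 Offset models for time-to-event outcomes

Let $X$ be a vector of baseline covariates with distribution $q$. Let $T(s)\in\{0,1\}$ be the treatment at time $s$, and $Y$ the event time. Follow-up ends at time 1. The observational data are independent copies of $X$, $\min(Y,1)$, $1\{Y\le1\}$ and the treatment path up to $\min(Y,1)$. Paths are right-continuous and, by convention, constant after $Y$.

### 2.1 Offset models as CATE models

We use a marginal structural hazard model [8]. Under a fixed treatment schedule $t(\cdot)$, the hazard at time $s$ given $X=x$ is $\lambda_{t(s)}(s|x)$. For $t\in\{0,1\}$ put

$$\Lambda_t(s|x)=\int_0^s\lambda_t(r|x)\,dr,\qquad F_t=1-e^{-\Lambda_t},\qquad \text{CATE}(s,x)=F_1(s|x)-F_0(s|x).$$

The *offset assumption* is that the hazard ratio does not depend on the covariates:

$$\lambda_1(s|x)=\theta(s)\,\lambda_0(s|x). \tag{1}$$

We take treatment to be protective, so $\theta(s)<1$, and write $\theta_0=\theta(0)$. The dependence of $\lambda_0$ on $x$ is unrestricted.

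**Collapsibility.** Suppose that the RCT shares these hazards and has a known covariate distribution $\nu\ll q$, for example $\nu=q$. Its published survival curves estimate $P_t(s)=\int F_t(s|x)\,d\nu(x)$. With $\sigma$ the logistic function, the marginal log odds-ratio at horizon $s$ is

$$\gamma(s)=\sigma^{-1}(P_1(s))-\sigma^{-1}(P_0(s)). \tag{2}$$

The hazard ratio is non-collapsible, so the ratio of the trial's marginal hazards is generally not $\theta(s)$. We treat $\theta(\cdot)$ as unknown and, following [1], use $\gamma$ as a constraint.

### 2.2 Unobserved confounding

Define a patient's accumulated hazard by $H(s)=\int_0^s\lambda_{T(r)}(r|X)\,dr$.

**Rank assumption.** There is a variable $U$, standard exponential given $X$, such that $Y\le s$ if and only if $U\le H(s)$.

The variable $U$ is the patient's prognostic rank, and small values mean early events. Every fixed schedule has such a variable. The assumption holds when the same variable serves for all schedules, which is the rank invariance of [5, 6]. It also holds when there is no confounding given $X$. For a treatment chosen at baseline, it holds in every model with a shared multiplicative frailty, however treatment depends on the frailty.

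Unobserved confounding is dependence between $T(\cdot)$ and $U$ given $X$. We do not model this dependence. Write

$$p(u|x)=\Pr(T(0)=1\mid U=u,X=x).$$

We require only that $p$ is bounded away from zero, that it is Lipschitz at $u=0$, and that switches occur at a bounded rate.

**Example 1: the usual offset estimator is inconsistent.** Let $\theta$ be constant and known, and fix a stratum $x$. At each event, the Breslow estimator of $\Lambda_0$ with this offset jumps by $1/\sum_j\theta^{T_j(s)}$, where the sum is over the patients at risk. Its limit has slope

$$\lambda_0(0|x)\,\frac{1-(1-\theta)\,p(0|x)}{1-(1-\theta)\Pr(T(0)=1\mid x)}$$

at time zero. This is wrong whenever the frailest patients are treated more or less often than average.

## 3 Marginally constrained models on the residual scale

### 3.1 Replacing the likelihood

Let $g=(\tilde\lambda_0,\tilde\lambda_1)$ be a candidate pair of hazards satisfying (1). Quantities computed from $g$ carry a tilde, and $\gamma_g$ is the curve (2) that it implies. The Cox–Snell residual is $\tilde U=\tilde H(Y)$ if $Y\le1$, and we set $\tilde U=\infty$ otherwise. Define

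$$D_g(s|x)=\Pr\big(\tilde U\le\tilde\Lambda_1(s|x)\mid X=x\big)-\tilde F_1(s|x). \tag{3}$$

The first term is computable from the observational distribution. It moves every event to the time at which, according to $g$, it would have occurred under continuous treatment.

At the true hazards $D_g=0$, whatever the confounding. Indeed $H\ge\Lambda_1$, so every patient with $U\le\Lambda_1(s|x)$ has an observed event. The truth therefore solves

$$D_g=0,\qquad\gamma_g=\gamma. \tag{4}$$

### 3.2 Identification

Whether (4) has other solutions depends on the odds that an early event occurs in an untreated patient:

$$\omega(x)=\lim_{s\downarrow0}\frac{\Pr(Y\le s,\,T(0)=0\mid x)}{\Pr(Y\le s,\,T(0)=1\mid x)}=\frac{1-p(0|x)}{\theta_0\,p(0|x)}.$$

Let $\kappa\ge0$ be such that

$$\omega(x)\le\theta_0^{-\kappa}\quad\text{for all }x. \tag{5}$$

The registry identifies $\omega$, and the trial identifies $\theta_0=\lim_{s\downarrow0}e^{\gamma(s)}$. So the smallest valid $\kappa$ is identified, unlike the parameter of a sensitivity analysis.

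**Theorem 1 (informal).** *For hazards of smoothness $\alpha\ge1$ in time, the observational distribution and $\gamma$ identify both hazards, and hence the CATE, if $\kappa<1+\alpha$. If $\kappa\ge1+\alpha$, identification can fail even when $\theta$ and both trial curves are known exactly.*

Our conditions make $\kappa$ finite. Hazards that are infinitely differentiable, with bounds uniform in $x$, are therefore always identified. The formal statements and proofs of all theorems are in the Appendix.

The threshold has a simple explanation. Let $h$ be the error in $\Lambda_1$. To keep the residuals exponential, an error that moves treated patients in one direction must be balanced by an error that moves untreated patients in the other. Untreated patients reach the same rank earlier, so near zero the balance is roughly

$$h(s)\approx-\omega\,h(\theta_0s).$$

The solutions oscillate with amplitude $s^\kappa$ when (5) is an equality. They are compatible with $\alpha$-smooth hazards exactly when $\kappa\ge1+\alpha$.

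### 3.3 Estimation

Let $X$ take finitely many values. Suppose that the registry has $n$ patients and each trial arm has at least $n$. Only the trial's empirical risk curves $\hat P_0,\hat P_1$ are used. Let $\hat D_g$ be the empirical version of (3). Put $a=n^{-1/(1+2\alpha)}$ and

$$W(s)=\sqrt s\,\big(4+\min\{\log(1/s),\log(s/a)\}\big)^2\quad\text{for }s\ge a,$$

with $W(s)=W(a)$ for $s<a$. The estimator minimizes, over smooth offset models,

$$\mathcal L_n(g)=\sup_{0<s\le1}\frac{\max_x|\hat D_g(s|x)|+\max_t|\tilde P_t(s)-\hat P_t(s)|}{W(s)}. \tag{6}$$

It needs neither $\kappa$ nor a model for treatment decisions. As in [1], PEHE denotes the root-mean-squared error of the CATE over $X$, here at horizon 1.

**Theorem 2 (informal).** *The estimator has expected error of order at most*

$$r_n=\begin{cases}n^{-1/2},&\kappa<1/2,\\ n^{-1/2}\log^3n,&\kappa=1/2,\\ n^{-(1+\alpha-\kappa)/(1+2\alpha)},&1/2<\kappa<1+\alpha.\end{cases}$$

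*Apart from the logarithm at $\kappa=1/2$, no estimator has a better worst-case PEHE rate, even with an infinitely large trial.*

Table 1 expresses these thresholds through $1/(1+\omega)$.

| Initial hazard ratio | Root-$n$ rate | Identification, $\alpha=1$ | Identification, $\alpha=3$ |
|---|---|---|---|
| 0.75 | 46.4% | 36.0% | 24.0% |
| 0.50 | 41.4% | 20.0% | 5.9% |

*Table 1: the share of treated patients among the earliest events must exceed these values in each stratum.*

## 4 Offset models for treatment drop-in

In some applications everyone is untreated at baseline and some patients start treatment later [3]. Then $p=0$, and Section 3 does not apply. An argument that runs backward in time covers this case without any smoothness.

**Theorem 3 (informal).** *Suppose that $\theta$ is constant and known, and that treatment is never stopped once started. Suppose also that at every rank at most a fraction $b<1/2$ of patients start it. Then unlimited follow-up identifies the CATE. With finite follow-up, the relative ambiguity in untreated survival is at most $(b/(1-b))^N$ at horizons where the cumulative hazard is at most $\theta^{N+1}$ times its final value.*

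## 5 Discussion

An offset can remove unobserved time-varying confounding, but it has to be combined with a different fitting criterion.

The closest work uses rank invariance with an instrument [5, 6, 7]. Equation (3) is the identifying equation of Beyhum et al. [6] with the instrument integrated out. Their global identification result needs an instrument and a completeness condition, and their estimator uses a parametric hazard model. Other approaches assume that all confounders are measured [9], impose mixed proportional hazards on both treatment and outcome [10], need individual trial data [11], or give bounds under a sensitivity model [12]. To our knowledge, identification from an offset and marginal trial curves is new, as are the threshold and the rates.

In the rank-preserving model of Robins and Tsiatis [13], a known acceleration factor gives each patient's untreated event time directly. A hazard ratio does not, because the corresponding change of time depends on the unknown baseline hazard. Theorem 1 shows that this difference can destroy identification. Iterating an equation toward a fixed point, as we do at time zero, is an idea used for discrete instruments in [14, 15].

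The results have limits. The rank assumption restricts unobserved effect modification. Theorems 1 and 2 require the hazard ratio to stay away from 1, which excludes delayed and crossing effects. For large $\kappa$, identification relies heavily on smoothness near time zero, and the lower bound shows that slow convergence can be unavoidable. We use the trial's curves, or a known conditional hazard ratio, and have not shown that one marginal hazard ratio suffices. Rates for continuous covariates, random censoring and efficient computation of (6) remain to be studied.

## References

1. van Amsterdam WAC, Ranganath R. Conditional average treatment effect estimation with marginally constrained models. arXiv:2204.13975.
2. Candido dos Reis FJ, et al. An updated PREDICT breast cancer prognostication and treatment benefit prediction model with independent validation. Breast Cancer Research. 2017;19:58.
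3. Xu Z, et al. Prediction of cardiovascular disease risk accounting for future initiation of statin treatment. American Journal of Epidemiology. 2021.
4. Sperrin M, et al. A flexible approach to sequential prediction under intervention. arXiv:2602.23943.
5. Chernozhukov V, Hansen C. An IV model of quantile treatment effects. Econometrica. 2005;73:245–261.
6. Beyhum J, Centorrino S, Florens JP, Van Keilegom I. Instrumental variable estimation of dynamic treatment effects on a duration outcome. arXiv:2201.10826.
7. Tedesco L, Beyhum J, Van Keilegom I. Instrumental variable estimation of the proportional hazards model by presmoothing. arXiv:2309.02183.
8. Hernán MA, Brumback B, Robins JM. Marginal structural models to estimate the causal effect of zidovudine on the survival of HIV-positive men. Epidemiology. 2000;11:561–570.
9. van Geloven N, et al. Prediction meets causal inference: the role of treatment in clinical prediction models. arXiv:2004.06998.
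10. Abbring JH, van den Berg GJ. The nonparametric identification of treatment effects in duration models. Econometrica. 2003;71:1491–1517.
11. Kallus N, Puli AM, Shalit U. Removing hidden confounding by experimental grounding. NeurIPS; 2018.
12. Baitairian JB, et al. Doubly valid and doubly sharp sensitivity analysis to unobserved confounding for survival outcomes. arXiv:2609.18713.
13. Robins JM, Tsiatis AA. Correcting for non-compliance in randomized trials using rank preserving structural failure time models. Communications in Statistics: Theory and Methods. 1991;20:2609–2631.
14. Torgovitsky A. Identification of nonseparable models using instruments with small support. Econometrica. 2015;83:1185–1197.
15. D'Haultfœuille X, Février P. Identification of nonseparable triangular models with discrete instruments. Econometrica. 2015;83:1199–1210.
16. van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.
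17. Milnor J. Dynamics in One Complex Variable. 3rd ed. Princeton University Press; 2006.
18. Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

## A Appendix

### A.1 Model class and formal statements

Fix $\alpha\ge1$, $\kappa\ge0$ and $L\ge2$, and put $m=\lceil\alpha\rceil$. Let $\mathcal G$ be the set of jointly measurable hazard pairs that satisfy (1) for some $\theta(\cdot)$ and, for every $x$, the following two conditions on $[0,1]$.

- **(G1)** $\lambda_1\ge1/L$ and $\lambda_0-\lambda_1\ge1/L$.
- **(G2)** The time derivatives of each $\lambda_t$ of orders $0,\dots,m-1$ are bounded by $L$. The last one is Hölder with exponent $\alpha-m+1$ and constant $L$.

In particular the hazards are $L$-Lipschitz, and $L^{-2}\le\theta\le1-L^{-2}$.

Let $J(s)$ count the treatment switches in $(0,s]$. Let $\mathcal M$ be the set of models with hazards in $\mathcal G$ that satisfy the rank assumption, inequality (5), and:

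- **(T1)** $p(u|x)\ge1/L$ and $|p(u|x)-p(0|x)|\le Lu$.
- **(T2)** $J$ has intensity at most $L$ in the filtration generated by $X$, $U$ and past treatment.

We use three standard consequences of (T2). Given $(X,U,T(0))$, we have $\Pr(J(s)=0)\ge e^{-Ls}$ and $\Pr(J(1)\ge j)\le L^j/j!$, and the probability of a switch within time $\delta$ after a stopping time is at most $L\delta$.

**Theorem 1 (formal version).**

(a) *Let $\kappa<1+\alpha$, let $X$ take values in any standard Borel space, and let the true model be in $\mathcal M$. Suppose that $g\in\mathcal G$ has $\gamma_g=\gamma$, and $D_g(\cdot|x)=0$ for almost every $x$. Then $g$ equals the true pair of hazards for almost every $x$. Consequently, two models in $\mathcal M$ with the same observational distribution and the same $\gamma$ have the same hazards. The condition $\gamma_g=\gamma$ may be replaced by $\tilde\theta=\theta$.*

(b) *Let $\kappa\ge1+\alpha$, let $\theta\in(0,1)$ be constant, and let $L\ge L_0(\alpha,\kappa,\theta)$. Let $q=\nu$ be uniform on two points. Then two models in $\mathcal M$ have hazard ratio $\theta$, the same observational distribution and the same curves $P_0,P_1$, but different values of $\text{CATE}(1,x)$ at both points.*

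For finite $X$, fix a countable subset of $\mathcal G$ that is dense in the uniform norm. Let $\hat g$ be its first element at which $\mathcal L_n$ is within $n^{-1/2}$ of its infimum over the subset. Define $\hat g$ arbitrarily if a stratum is empty.

**Theorem 2 (formal version).** *Let $\kappa<1+\alpha$ and $n\ge2$.*

(a) *If $q(x)\ge1/L$ for every $x$, the risks $\hat F_t$ of $\hat g$ satisfy*

$$\sup_{\mathcal M}\ \mathbb E\sup_{s,x,t}|\hat F_t(s|x)-F_t(s|x)|\le C(\alpha,\kappa,L)\,r_n .$$

(b) *Take $q,\nu,\theta,L$ as in Theorem 1(b). There is $c>0$ such that, for all large $n$, every estimator satisfies*

$$\sup_{\mathcal M}\ \mathbb E\,\text{PEHE}\ge c\,n^{-\min\{1/2,\ (1+\alpha-\kappa)/(1+2\alpha)\}},$$

*even if it is given $\theta$, $P_0$ and $P_1$.*

### A.2 Identification and the upper bound

In this section $\kappa<1+\alpha$, and $C$, $c$ and $O(\cdot)$ depend only on $(\alpha,\kappa,L)$. For a candidate $g\in\mathcal G$ put

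$$h_t=\tilde\Lambda_t-\Lambda_t,\qquad \Delta(s)=\sup_{r\le s,\,x}|h_1(r|x)|,\qquad\bar\Delta(s)=\sup_{r\le s,\,x,\,t}|h_t(r|x)|.$$

Both suprema vanish at zero and are $L$-Lipschitz. All true and candidate marginal risks at time $s$ lie in $[cs,\min\{Ls,1-c\}]$. Hence $|\gamma|,|\gamma_g|\le C$ and

$$s\,|\gamma_g(s)-\gamma(s)|\le C\max_t|\tilde P_t(s)-P_t(s)|. \tag{7}$$

We treat the population and the sample together. Let $Q_x$ be either the law of $(U,T(\cdot))$ given $X=x$, or its empirical version. Let $D^Q_g$ be (3) computed under $Q_x$.

Let $\delta>0$ be a constant, chosen in the proof of Lemma 3, and put $\delta'=(L^2+1)\delta$. Let $\mathcal B$ consist of the intersections of at most three half-planes in $(U,J(1))$ with at most one event from each of these families:

- $\{T(0)=t\}$, for $t\in\{0,1\}$;
- $\{J(s)=0\}$, for $s\le1$;
- $\{J(s)\ge1\}$, for $s\le1$;
- $\{\text{time untreated in }[0,s]\text{ is less than }\delta'\}$, for $s\le1$.

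The last three families are nested, so the VC dimension of $\mathcal B$ is bounded by an absolute constant. Define

$$Z(s)=\sup_x\,\sup\big\{|Q_x(B)-\Pr(B\mid x)|:\ B\in\mathcal B,\ B\subseteq\{U\le Ls\}\big\}.$$

This function is nondecreasing, and it is zero in the population case.

Suppose that $\eta$ is nondecreasing and that, for all $s\in(0,1]$,

$$\sup_x|D^Q_g(s|x)|+s\,|\gamma_g(s)-\gamma(s)|+Z(s)\le\eta(s). \tag{8}$$

Lemma 3 below shows that then, for every $a\in(0,1]$,

$$\bar\Delta(1)\le C\Big(a^{1+\alpha-\kappa}+\eta(1)+\int_a^1\frac{\eta(s)}{s^{1+\kappa}}\,ds\Big). \tag{9}$$

**Proof of Theorem 1(a).** Discard the exceptional set of $x$, which is also $\nu$-null. Take $\eta=0$ in (9) and let $a\downarrow0$.

If a second model has the same observational distribution and the same $\gamma$, its hazards satisfy (4), so they equal the true ones. Finally, the marginal constraint enters the proof only through Lemma 1. When $\tilde\theta=\theta$, that lemma holds with $\eta=0$, by (12) with $\Psi=0$. ∎

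**Proof of Theorem 2(a).** With probability at least $1-Ce^{-cn}$, every stratum has at least $n/(2L)$ patients. The loss is at most 1, so we may condition on covariate values for which this holds. Put

$$Z^+(s)=Z(s)+\max_t\sup_{r\le s}|\hat P_t(r)-P_t(r)|,\qquad\Xi=\sup_{0<s\le1}\frac{Z^+(s)}{W(s)}.$$

For a VC class of subsets of an event $E$, the expected uniform deviation of an empirical measure on $k$ points is at most a constant times $\sqrt{\Pr(E)/k}$. The constant depends only on the VC dimension [16, Theorems 2.6.7 and 2.14.1]. There are at most $L$ strata, so $\mathbb EZ^+(s)\le C\sqrt{s/n}$.

Since $Z^+$ is nondecreasing, only $s\ge a$ matters in $\Xi$. Put $\ell=\log(1/a)$ and split $[a,1]$ at the points $e^{-j}$. This gives

$$\mathbb E\,\Xi\le\frac C{\sqrt n}\sum_{0\le j\le\ell}\big(3+\min\{j,\ell-j\}\big)^{-2}\le\frac C{\sqrt n}.$$

By Lemma 2, $\mathcal L_n(g)\le C\Xi+C\bar\Delta(1)/W(a)$. Letting $g$ tend to the truth within the dense subset gives $\mathcal L_n(\hat g)\le C\Xi+n^{-1/2}$.

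The function $W$ is nondecreasing. By (7), condition (8) therefore holds for $\hat g$ with $\eta=C(\Xi+n^{-1/2})W$. The integral $\int_a^1W(s)s^{-1-\kappa}\,ds$ is $O(1)$ for $\kappa<1/2$, is $O(\log^3n)$ for $\kappa=1/2$, and is $O(a^{1/2-\kappa})$ for $\kappa>1/2$. Since $n^{-1/2}=a^{\alpha+1/2}$, taking expectations in (9) gives $\mathbb E\bar\Delta(1)\le Cr_n$. Errors in the risks are at most $\bar\Delta(1)$. ∎

The first lemma shows that the offset assumption and the marginal constraint tie the two errors together in every stratum.

**Lemma 1.** *Under (8), for all $s\in(0,1]$ and all $x$,*

$$|\tilde\theta(0)-\theta_0|\le C\big(s+\eta(s)/s\big), \tag{10}$$

$$|h_0(s|x)-h_1(s|x)/\theta_0|\le C\big(s\Delta(s)+\eta(s)\big). \tag{11}$$

*In particular $\bar\Delta\le C(\Delta+\eta)$.*

**Proof.** We have $P_t(s)=s\int\lambda_t(0|x)\,d\nu+O(s^2)$. Hence $e^{\gamma(s)}=\theta_0+O(s)$, and likewise $e^{\gamma_g(s)}=\tilde\theta(0)+O(s)$. This proves (10).

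Put $\varphi=1/\theta$, $\tilde\varphi=1/\tilde\theta$ and $\Psi(s)=\int_0^s(\tilde\varphi-\varphi)$. Both $\varphi$ and $\tilde\varphi$ are $C$-Lipschitz. Integrating $\tilde\lambda_0-\lambda_0=\tilde\varphi(\tilde\lambda_1-\lambda_1)+(\tilde\varphi-\varphi)\lambda_1$ by parts gives

$$h_0=\tilde\varphi\,h_1+\lambda_1\Psi-\int_0^s(\tilde\varphi'h_1+\lambda_1'\Psi)\,dr. \tag{12}$$

By (10) and $\Delta(s)\le Ls$, it follows that

$$h_0-h_1/\theta_0=\lambda_1\Psi+O\Big(s\Delta+\eta+\int_0^s|\Psi|\Big). \tag{13}$$

Let $G_s(z)=\sigma(\sigma^{-1}(z)-\gamma(s))$. Then $P_0=G_s(P_1)$. Since $\tilde P_1\le Ls$, we also have $\tilde P_0=G_s(\tilde P_1)+O(s|\gamma_g-\gamma|)$. For $z\le\min\{Ls,1\}$,

$$G_s'(z)=\frac{e^{\gamma(s)}}{(z+e^{\gamma(s)}(1-z))^2}=\frac1{\theta_0}+O(s).$$

Thus $\tilde P_0-P_0=(\tilde P_1-P_1)/\theta_0+O(s\Delta+\eta)$.

Write $\tilde F_t-F_t=b_th_t$, where $b_t(s,x)\in[e^{-Ls},1]$. Since $|b_1-b_0|\le Ls$, we obtain

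$$\int b_0\,(h_0-h_1/\theta_0)\,d\nu=O(s\Delta+\eta).$$

Now insert (13). The function $\Psi$ does not depend on $x$, and $\int b_0\lambda_1\,d\nu\ge e^{-L}/L$. Therefore

$$|\Psi(s)|\le C\big(s\Delta(s)+\eta(s)\big)+C\int_0^s|\Psi|.$$

The first term on the right is nondecreasing, so Gronwall's inequality gives $|\Psi|\le C(s\Delta+\eta)$. Substituting in (13) proves (11). ∎

Fix $x$ and omit it from the notation. Define $s^\circ$ by $\tilde\Lambda_0(s^\circ)=\tilde\Lambda_1(s)$. By (G1) and (G2),

$$s/L^2\le s^\circ\le(1-L^{-2})s,\qquad s^\circ=\tilde\theta(0)\,s+O(s^2). \tag{14}$$

**Lemma 2.** *For every $s\in(0,1]$ there are $w_1\in[c,1]$ and $w_0\in[0,1]$, with $w_1=p(0)+O(s)$ and $w_0=1-p(0)+O(s)$, such that*

$$R(s)=D^Q_g(s)+w_1h_1(s)+w_0h_0(s^\circ)$$

*satisfies*

$$|R(s)|\le C\sqrt s\,\bar\Delta(s)+CZ(s). \tag{15}$$

*If $s>\delta'$, then also*

$$|R(s)|\le C\bar\Delta(s-\delta)+C\sqrt\delta\,\bar\Delta(s)+CZ(s). \tag{16}$$

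*The constants do not depend on $\delta$.*

**Proof.** Put $v=\tilde\Lambda_1(s)$. Let $\rho\in[s^\circ,s]$ be the time at which $\tilde H$ reaches $v$, and put $\xi=\tilde H(\rho)-H(\rho)$. Then

$$\{\tilde U\le v\}=\{Y\le\rho\}=\{U\le v-\xi\}.$$

Also $\tilde F_1(s)=\Pr(U\le v)$. Up to an error $Z(s)$, therefore, $D^Q_g(s)$ is the $Q$-expectation of

$$1\{U\le v-\xi\}-1\{U\le v\}.$$

This difference vanishes unless $U\le Ls$. We split it according to whether $J(s)=0$.

*No switch.* If $T(0)=1$ then $\xi=h_1(s)$, and if $T(0)=0$ then $\xi=h_0(s^\circ)$. These patients contribute $-w_1h_1(s)-w_0h_0(s^\circ)+O(Z(s))$. Here $w_t$ is the average of

$$e^{-u}\Pr(T(0)=t,\ J(s)=0\mid U=u)$$

over the interval between $v$ and $v-\xi$, which lies in $[0,Ls]$. Conditions (T1) and (T2) give the stated bounds on $w_t$. If the interval is a single point, any value within those bounds will do.

*At least one switch.* Summing over treatment spells gives $|\xi|\le(2J(1)+1)\bar\Delta(\rho)\le3J(1)\bar\Delta(\rho)$. A patient contributes only if $|U-v|\le|\xi|$.

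Let $B\subseteq\{J(1)\ge1\}$ satisfy $\Pr(B\mid U)\le\epsilon$, and let $z\ge0$. Split the values of $|U-v|$ into intervals of length $3z$. The density of $U$ is at most 1, so

$$\Pr\big(B,\ |U-v|\le3zJ(1)\big)\le6z\sum_{j\ge1}\min\{\epsilon,L^j/j!\}\le Cz\sqrt\epsilon. \tag{17}$$

Each event to which we apply (17), intersected with $\{U\le Ls\}$, belongs to $\mathcal B$. So passing from $\Pr$ to $Q$ costs at most $Z(s)$. Taking $B=\{J(s)\ge1\}$, $\epsilon=Ls$ and $z=\bar\Delta(s)$ proves (15).

For (16), the same choice of $B$ shows that patients with $\rho\le s-\delta$ contribute at most $C\bar\Delta(s-\delta)+Z(s)$. If $\rho>s-\delta$, then by (G1) the time untreated in $[0,\rho]$ is at most

$$L\big(\tilde H(\rho)-\tilde\Lambda_1(\rho)\big)=L\big(\tilde\Lambda_1(s)-\tilde\Lambda_1(\rho)\big)<L^2\delta.$$

Such a patient belongs to

$$B=\{J(s)\ge1,\ \text{time untreated in }[0,s]\text{ is less than }\delta'\}.$$

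Let $S$ be the first untreated time. On $B$, either $S$ is a switch in $(s-\delta',s]$, or there is a switch in $(S,S+\delta']$. Hence $\Pr(B\mid U)\le2L\delta'$. Applying (17) with $z=\bar\Delta(s)$ proves (16). ∎

**Lemma 3.** *Condition (8) implies (9).*

**Proof.** We have $w_0/(\theta_0w_1)=\omega+O(s)$. Combining (11) and (15) gives, for every $x$,

$$|h_1(s)+\omega\,h_1(s^\circ)|\le C\sqrt s\,\Delta(s)+C\eta(s). \tag{18}$$

Since $\bar\Delta(1)\le L$, it suffices to prove (9) when $a$ is below a small constant.

*Step 1: the error near zero.* Every interval $[s/L^2,s]$ contains a point at which $|h_1|$ is bounded by the right side of (18). If $h_1(s)$ and $h_1(s^\circ)$ have opposite signs, take a zero between them. Otherwise take $s$, using $\omega\ge0$.

Apply this with $s=a(2L^2)^i$ for $i=0,\dots,m$, and put $K=(2L^2)^m$. We obtain $m+1$ points in $[0,Ka]$, at least $a$ apart, at which

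$$|h_1|\le C\sqrt a\,\Delta(Ka)+C\eta(Ka).$$

By (G2), $h_1$ is within $Ca^{1+\alpha}$ of a polynomial of degree $m$ on $[0,Ka]$. The Lagrange basis polynomials of our points are bounded by $K^m$ on this interval. Interpolating and taking the supremum over $x$ gives

$$\Delta(Ka)\le C\big(a^{1+\alpha}+\sqrt a\,\Delta(Ka)+\eta(Ka)\big).$$

For small $a$ the middle term can be absorbed, so

$$\Delta(Ka)\le C\big(a^{1+\alpha}+\eta(Ka)\big). \tag{19}$$

*Step 2: growth up to a fixed time.* By (10) and (14), $s^\circ\le f(s)+C\eta(s)$, where $f(s)=\theta_0s+Cs^2$. Choose a small constant $s_0\le1/2$ such that

$$s/L^2\le f(s)\le(1-L^{-2}/2)\,s\quad\text{for }s\le s_0.$$

Since $\Delta$ is Lipschitz, $|h_1(s^\circ)|\le\Delta(f(s))+C\eta(s)$. Take suprema in (18) and use (5). After decreasing $s_0$ to absorb the term $C\sqrt s\,\Delta(s)$, we get

$$\Delta(s)\le(1+C\sqrt s)\,\theta_0^{-\kappa}\,\Delta(f(s))+C\eta(s)\qquad(s\le s_0).$$

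Because $(f(s)/(\theta_0s))^\kappa\le1+Cs$, this implies

$$\frac{\Delta(s)}{s^\kappa}\le(1+C\sqrt s)\,\frac{\Delta(f(s))}{f(s)^\kappa}+C\,\frac{\eta(s)}{s^\kappa}.$$

We may assume $Ka\le s_0$. Iterate along $s_{j+1}=f(s_j)$ up to the first index $N$ with $s_N<Ka$. Then $s_N\ge Ka/L^2$. The $s_j$ decrease geometrically, so $\prod_j(1+C\sqrt{s_j})\le C$. With (19),

$$\Delta(s_0)\le C\Big(a^{1+\alpha-\kappa}+\frac{\eta(Ka)}{(Ka)^\kappa}+\sum_{j<N}\frac{\eta(s_j)}{s_j^\kappa}\Big).$$

Since $\eta$ is nondecreasing, $\eta(r)r^{-\kappa}\le C\int_r^{2r}\eta(s)s^{-1-\kappa}\,ds$ for $r\le1/2$. The intervals $[s_j,2s_j]$ have bounded overlap. Hence $\Delta(s_0)$ is bounded by the right side of (9).

*Step 3: the rest of follow-up.* Take $\delta$ with $\delta'<s_0$. For $s\ge s_0$, (14) gives $s^\circ\le s-\delta$. By (16), Lemma 1 and $w_1\ge c$,

$$|h_1(s)|\le C\Delta(s-\delta)+C\sqrt\delta\,\Delta(s)+C\eta(1).$$

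Fix $\delta$ so that also $C\sqrt\delta\le1/2$. Then

$$\Delta(s)\le2\Delta(s_0)+C\Delta(s-\delta)+C\eta(1)\qquad(s_0\le s\le1).$$

At most $\lceil1/\delta\rceil$ iterations give $\Delta(1)\le C(\Delta(s_0)+\eta(1))$. Lemma 1 extends the bound to $\bar\Delta(1)$. ∎

### A.3 Non-identification and the lower bound

**Proof of Theorems 1(b) and 2(b).** We first construct two models for a single stratum. Both have constant hazard ratio $\theta$ and no switching. Constants may now depend on $\theta$. Put $\omega=\theta^{-\kappa}$ and $p_*=1/(1+\theta\omega)$, so that $(1-p_*)/(\theta p_*)=\omega$.

Model A is unconfounded, with $\Lambda_0(s)=s$ and $p(u)=p_*$. Its observational distribution is given by

$$\Pr(T=1,Y>s)=p_*e^{-\theta s},\qquad\Pr(T=0,Y>s)=(1-p_*)e^{-s}. \tag{20}$$

*A perturbation.* Suppose that $\kappa>1/2$, so that $\omega>1$. The function

$$\Phi(k)=-\frac1\theta\log\frac{1-(1-p_*)e^{-k}}{p_*}$$

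is analytic near zero, with $\Phi(0)=0$ and $\Phi'(0)=-\omega$. Koenigs' theorem states that an analytic map is locally conjugate to its linear part at a fixed point whose multiplier has modulus other than 0 or 1 [17, Theorem 8.2]. So there is a unique analytic $V$ near zero with

$$V(0)=0,\qquad V'(0)=1,\qquad\Phi(V(z))=V(-\omega z).$$

By uniqueness, $V$ is real on the real line.

For small $\epsilon>0$ and $0<y\le2/\theta$, define

$$z(y)=A\,\chi(y)\,y^\kappa\cos\Big(\frac{\pi\log y}{\log\theta}\Big),\qquad k(y)=V(z(y)),\qquad k(0)=0.$$

The amplitude $A$ and the cutoff $\chi$ depend on the case.

- If $\kappa\ge1+\alpha$, take $A=\epsilon$, $\chi=1$ and $a=0$.
- If $\kappa<1+\alpha$, take $a=n^{-1/(1+2\alpha)}$, $A=\epsilon a^{1+\alpha-\kappa}$ and $\chi(y)=\chi_0(y/a)$. Here $\chi_0$ is a fixed smooth function equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$.

In both cases $|z^{(j)}(y)|\le CAy^{\kappa-j}\le C\epsilon y^{1+\alpha-j}$ on the support of $z$. By the chain rule,

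$$|k^{(j)}(y)|\le C\epsilon\,y^{1+\alpha-j},\qquad0\le j\le m+1. \tag{21}$$

Integrating the last of these bounds shows that $k^{(m)}$ is Hölder with exponent $\alpha-m+1$ and constant $C\epsilon$.

For $a\le u\le2$ we have $z(u/\theta)=-\omega z(u)$, and hence $k(u/\theta)=\Phi(k(u))$. Equivalently,

$$p_*e^{-\theta k(u/\theta)}+(1-p_*)e^{-k(u)}=1. \tag{22}$$

*Model B.* Put $\psi(y)=y+k(y)$ and $\Lambda_0^B=\psi^{-1}$. Let treatment depend on the rank through

$$p(u)=\begin{cases}p_*\,\psi'(u/\theta)\,e^{-\theta k(u/\theta)},&u\le2,\\ p_*\,e^{-\theta k(2/\theta)},&u>2.\end{cases}$$

By (21), the hazard $1/\psi'(\psi^{-1})$ differs from 1 by $O(\epsilon)$ in the norm of (G2). Also $p(0)=p_*$ and $|p(u)-p_*|\le C\epsilon\min\{u^\alpha,1\}$. So both models satisfy the conditions of $\mathcal M$ when $\epsilon$ is small and $L$ is large.

Integrating $p(u)e^{-u}$ gives

$$\Pr(T=1,U>u)=p_*e^{-\theta\psi(u/\theta)}\qquad(u\le2).$$

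Taking $u=\theta\psi^{-1}(s)$ shows that the treated patients in B satisfy (20) for all $s\le1$. For the untreated, let $s=\psi(u)\le1$ with $u\ge a$. By (22),

$$\Pr(T=0,Y>s)=e^{-u}\big(1-p_*e^{-\theta k(u/\theta)}\big)=(1-p_*)e^{-s}.$$

If $\kappa\ge1+\alpha$, the two observational distributions are therefore equal. Otherwise, for large $n$, they differ only in the density of untreated events on $[0,2a]$. In B this density is $(1-p(u))e^{-u}/\psi'(u)$, which by (21) equals $(1-p_*)e^{-s}(1+O(\epsilon a^\alpha))$. The $\chi^2$-divergence in either direction is thus at most $C\epsilon^2a^{1+2\alpha}=C\epsilon^2/n$.

*Separation.* We have $\psi(1)=1+V(A)$, so $|\Lambda_0^B(1)-1|$ lies between $cA$ and $CA$. The CATE equals $e^{-\Lambda_0}-e^{-\theta\Lambda_0}$. Its derivative at $\Lambda_0=1$ is $\theta e^{-\theta}-e^{-1}$, which is nonzero. The two CATEs at horizon 1 therefore differ by at least $cA$.

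If $\kappa\le1/2$, let B instead be the unconfounded model with $p=p_*$ and $\Lambda_0(s)=(1+A)s$, where $A=\epsilon/\sqrt n$. The same bounds on divergence and separation hold.

*Hiding the difference from the trial.* Take two equally likely strata. Assign models (A, B) to them in one population and (B, A) in the other. The curves $P_0,P_1$ are exactly the same in both populations. The CATEs differ by at least $cA$ in each stratum. This proves Theorem 1(b).

When $\kappa<1+\alpha$, the Kullback–Leibler divergence between the two samples is at most $C\epsilon^2$. Two distributions with bounded divergence cannot be tested with error probability below a positive constant [18, Theorem 2.2]. Every estimator therefore has expected PEHE at least a constant times $A$ in one of the two populations. This proves Theorem 2(b). ∎

### A.4 Treatment drop-in

We condition on $X=x$ and allow follow-up to end at any $\tau\le\infty$. Conditions (G1), (G2), (T1), (T2) and (5) are not used.

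**Theorem 3 (formal version).** *Let $\theta\in(0,1)$ be constant. Let $\Lambda_0,\tilde\Lambda_0$ be continuous and strictly increasing from zero, and unbounded if $\tau=\infty$. Suppose that the data arise from $(\Lambda_0,\theta)$ under the rank assumption, that treatment is never stopped, and that*

$$\Pr(\text{ever treated during follow-up}\mid U)\le b<1/2.$$

*Suppose that the same observational distribution arises from $(\tilde\Lambda_0,\theta)$ under the rank assumption, with any dependence of treatment on rank. Then, for every integer $N\ge0$,*

$$\big|e^{\tilde\Lambda_0(s)-\Lambda_0(s)}-1\big|\le\Big(\frac b{1-b}\Big)^N\quad\text{whenever}\quad\tilde\Lambda_0(s)\le\theta^{N+1}\tilde\Lambda_0(\tau).$$

*In particular $\tilde\Lambda_0=\Lambda_0$ if $\tau=\infty$.*

**Proof.** Put $h=\tilde\Lambda_0-\Lambda_0$ and $E(s)=\sup_{r\le s}|e^{h(r)}-1|$. Take $s$ with $v:=\tilde\Lambda_0(s)\le\theta\tilde\Lambda_0(\tau)$, and define $s^+\le\tau$ by $\theta\tilde\Lambda_0(s^+)=v$.

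Every patient's $\tilde H$ reaches $v$ at some time $\rho\le s^+$. Put $\xi=\tilde H(\rho)-H(\rho)$. As in Lemma 2, the observable event $\{\tilde U\le v\}$ equals $\{U\le v-\xi\}$. Under the second model it has probability $1-e^{-v}$. With the uniform variable $\zeta=e^{-U}$, this says that

$$\mathbb E\big[1\{\zeta\ge e^{-v}e^{\xi}\}-1\{\zeta\ge e^{-v}\}\big]=0. \tag{23}$$

For a patient who is never treated, $\xi=h(s)$. Both $e^{-v}$ and $e^{-v}e^{h(s)}=e^{-\Lambda_0(s)}$ lie in $[0,1]$. So these patients contribute at least $(1-b)e^{-v}|e^{h(s)}-1|$ to (23) in absolute value.

For a patient who starts treatment at time $S$,

$$\xi=(1-\theta)\,h(\min\{S,\rho\})+\theta\,h(\rho).$$

This is a convex combination of values of $h$ on $[0,s^+]$, so $|e^\xi-1|\le E(s^+)$. The contribution of these patients is a difference of two probabilities, each at most $be^{-v}E(s^+)$. Comparing the two contributions and taking the supremum over earlier times gives

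$$E(s)\le\frac b{1-b}\,E(s^+). \tag{24}$$

We also have $E(s)\le1$. If $h(s)\le0$, then $|e^{h(s)}-1|<1$. If $h(s)>0$, the negative contribution of the never treated must be balanced by treated patients with $\zeta<e^{-v}$. These have probability at most $be^{-v}$, so $e^{h(s)}-1\le b/(1-b)<1$. The same reasoning applies at earlier times.

If $\tilde\Lambda_0(s)\le\theta^{N+1}\tilde\Lambda_0(\tau)$, we can apply (24) $N$ times and then use $E\le1$. ∎
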